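# A Short Proof of the Test Error Formula for Linear Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kausik, Srivastava and Sonthalia (2023) gave a formula for the test error of minimum-norm regression on low-rank data with noisy inputs. Their proof treats the under- and overparametrized regimes separately and uses sixteen lemmas. We treat both regimes at once with two elementary lemmas. The estimator is read off from the inverse of one $2r\times 2r$ matrix, where $r$ is the rank of the data. This matrix has a positive definite symmetric part, so one resolvent expansion controls the bias and the variance uniformly in the signal strength.

For Gaussian noise we recover the whole theorem and remove one of its error terms. For general bi-invariant noise we show that the printed statement is false: it needs a moment condition and, for weak signals, a rate of convergence of the noise spectrum. We prove it with these two corrections and show that neither can be omitted.

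## 1 Introduction

A supervised denoiser is fitted to pairs of noisy and clean samples and is then used on data that may have a different distribution. Kausik, Srivastava and Sonthalia (2023), henceforth KSS, study the linear version of this problem. Their training data are an arbitrary matrix of fixed rank $r$, their test data are arbitrary points of the same subspace, and the dimension $d$ is proportional to the sample size $N$. Their Theorem 1 expresses the test error through the singular values of the training data.

Their proof starts from two pseudoinverse expansions of Wei (2001), one for each regime. It estimates the entrywise means and variances of the factors, then of their inverses, and then the covariances of products of up to nine factors. This suggests two questions.

> **Q.1.** Is there one short argument for both regimes?
>
> **Q.2.** Which properties of the noise does the formula require?

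**Contributions.**

- Q.1 **(One Matrix, One Expansion)** We compute the test error conditionally on an arbitrary noise spectrum, with an explicit remainder (Theorem 2). Averaging over the spectrum gives the formula of KSS (Theorem 1).
- Q.2 (i) **(The Hypotheses)** We give counterexamples to the printed statement, one for each condition that we add (Theorem 3).
- Q.2 (ii) **(A Smaller Remainder)** We remove the term $O(\|\Sigma_{trn}\|^2/N^2)$, together with the growth and conditioning assumptions on the data. This determines a constant that KSS left open (Corollary 1).

**Paper Structure.** Section 2 fixes the model, Section 3 states the results, and Section 4 draws a consequence for overfitting. The complete proof of the main theorem is in Appendices A.1 and A.2.

**Denoising.** Sonthalia and Nadakuditi (2023) treated rank one, and we use their bias–variance decomposition. Ham, Fleissner and Ghoshdastidar (2025) extend the tools of that paper and of KSS to overparametrized two-layer linear networks with Gaussian noise. Li and Sonthalia (2025) study more general targets for a rank-one spike. Ghane, Akhtiamov and Hassibi (2026) use Gaussian comparison for Gaussian data with invertible covariance and $N>d$. We know of no other proof of the theorem of KSS.

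**Low-Rank Perturbations.** Our algebraic ingredients are classical. We use the augmented system of least squares (see Björck, 1996) and the Woodbury identity. Güttel et al. (2024) obtain a related update of size $2r$ from the normal equations. The closest antecedent is Benaych-Georges and Nadakuditi (2012), who locate outlying singular values by fixing the noise and letting a $2r\times2r$ matrix concentrate. Up to signs and a rescaling of blocks, our matrix $J$ is the matrix of their Lemma 4.1 at spectral parameter zero. *What we add is that this matrix gives the bias and the variance together, and that its positivity permits an expansion in expectation to order $1/N$.*

**Limitations.** We do not prove the printed statement under its printed hypotheses alone, because Theorem 3 refutes it. As in KSS, the rank is fixed and the limit of $d/N$ differs from $1$.

## 2 Problem Setup and Notation

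We omit the subscript $trn$ on training quantities. The clean data are $X\in\mathbb R^{d\times N}$, the noise is $A\in\mathbb R^{d\times N}$, and the targets are $\beta^TX$ with $\beta\in\mathbb R^{d\times k}$. The minimum-norm least squares estimator and its test error are

$$
W_{opt}=\beta^TX(X+A)^\dagger,\qquad
\mathcal R=\frac1{N_{tst}}\,\mathbb E\,\big\|\beta^TX_{tst}-W_{opt}(X_{tst}+A_{tst})\big\|_F^2 .
$$

The ratio $c=d/N$ converges to a limit in $(0,\infty)\setminus\{1\}$. Put

$$
n=\min(d,N),\qquad f=n/N=\min(c,1),\qquad y=\lim\min(c,1/c)\in(0,1).
$$

**Assumptions about the data.**

**Assumption 1.** The matrix $X$ has fixed rank $r$ and thin SVD $U\Sigma V^T$, and its least nonzero singular value $\sigma_r$ tends to infinity. The test data are $X_{tst}=UL$.

Write $\beta_U=U^T\beta$. Like KSS, we treat $\|\beta_U\|_F$ and $\|L\|_F^2/N_{tst}$ as bounded. We write $\lesssim$ and $O(\cdot)$ for bounds that hold for all large $N$, with constants independent of $N$, of $\Sigma$ and of the singular values of $A$.

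**Assumptions about the noise.** Let $\lambda_1\le\dots\le\lambda_n$ be the squared singular values of $A$.

**Assumption 2.**

1. The matrices $A$ and $A_{tst}$ are independent. Each has centered, uncorrelated entries, of variance $\eta^2/d$ and $\eta_{tst}^2/d$ respectively, where $\eta,\eta_{tst}=\Theta(1)$.
2. The matrix $A$ has full rank almost surely, and $O_1AO_2$ has the law of $A$ for all orthogonal $O_1,O_2$.
3. The empirical law of the numbers $f\lambda_i/\eta^2$ converges weakly in probability to the Marchenko–Pastur law $\mu_y$ of shape $y$ and mean one.

We use the following statistics of the spectrum:

$$
m_j=\frac1n\sum_{i=1}^n\lambda_i^{-j},\qquad
h=\frac{c}{|1-c|\,m_1},\qquad
\tau=1+\lambda_{\lceil n/2\rceil},\qquad
\rho=\tau^4(1+m_3).
$$

The rescaled harmonic mean $h$ is an empirical version of $\eta^2$. We measure its accuracy by

$$
\delta_N=|\mathbb Eh-\eta^2|+\mathbb E(h-\eta^2)^2 .
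$$

**Assumption 3.** $\mathbb E\rho=O(1)$.

**Comparison with assumptions in prior work.** Assumption 1 is weaker than that of KSS, who also require $\|X\|_F^2=O(N)$ and $\sigma_1/\sigma_r=O(1)$. Assumption 2 is theirs, with the independence and the normalization of the eigenvalues made explicit.

Assumption 3 is not in their statement. Their proof does use a condition of this kind: their Lemmas 8 and 13 rely on $\mathbb Em_4=O(1)$, which weak convergence does not imply. By Hölder's inequality, Assumption 3 follows from that bound and a bounded sixteenth moment of the median eigenvalue.

## 3 Theoretical Results

Let $\widehat{\mathcal R}$ denote the expression of KSS. For $c<1$ it is

$$
\widehat{\mathcal R}=\frac{\eta^4}{N_{tst}}\big\|\beta_U^T(c\Sigma^2+\eta^2I)^{-1}L\big\|_F^2
+\frac{\eta_{tst}^2}{d}\frac{c^2}{1-c}\operatorname{Tr}\!\Big(\beta_U\beta_U^T\Sigma^2(\Sigma^2+\eta^{-2}I)(c\Sigma^2+\eta^2I)^{-2}\Big),
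$$

and for $c>1$ it is

$$
\widehat{\mathcal R}=\frac{\eta^4}{N_{tst}}\big\|\beta_U^T(\Sigma^2+\eta^2I)^{-1}L\big\|_F^2
+\frac{\eta_{tst}^2}{d}\frac{c}{c-1}\operatorname{Tr}\!\Big(\beta_U\beta_U^T(I+\eta^2\Sigma^{-2})^{-1}\Big).
$$

Their printed claim is

$$
\mathcal R=\widehat{\mathcal R}+o(1/N)+\mathbf 1_{c>1}\,O(\|\Sigma\|^2/N^2).\tag{P}
$$

**Theorem 1 (In-Subspace Test Error).** *Under Assumptions 1–3 we have $\delta_N\to0$ and*

$$
\mathcal R=\widehat{\mathcal R}+o(1/N)+O(\delta_N/\sigma_r^4).
$$

*In particular, $\mathcal R=\widehat{\mathcal R}+o(1/N)$ if $\sigma_r^4=\Omega(N)$ or if $\delta_N=O(1/N)$. If $A$ has independent $\mathcal N(0,\eta^2/d)$ entries, then Assumption 3 and $\delta_N=O(1/N)$ both hold.*

We deduce this from a statement that needs neither Assumption 3 nor a limiting spectrum. For $t>0$ let

$$
B_t=t\,(f\Sigma^2+tI)^{-1},\qquad \phi(t)=\frac{\|\beta_U^TB_tL\|_F^2}{N_{tst}}.
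$$

Thus $\phi(\eta^2)$ is the first term of $\widehat{\mathcal R}$ in both regimes. Let $v=m_2/m_1^2$ if $c<1$, and $v=c/(c-1)$ if $c>1$.

**Theorem 2 (Test Error for a Given Noise Spectrum).** *Under Assumptions 1, 2.1 and 2.2, the test error conditional on $\lambda=(\lambda_1,\dots,\lambda_n)$ is*

$$
\phi(h)+\frac{\eta_{tst}^2}{d}\operatorname{Tr}\!\Big(\beta_U\beta_U^T\Big[v(I-B_h)^2+\frac{c}{|1-c|}B_h(I-B_h)\Big]\Big)
+O\!\Big(\frac\rho N\Big(\frac1{\sigma_r}+\frac1{\sqrt N}\Big)\Big).
$$

*Proof Sketch.* The pseudoinverse of a full-rank matrix is a block of an ordinary inverse. The Woodbury identity therefore expresses $W_{opt}$ through the inverse of a $2r\times2r$ matrix $J$ (Lemma 1). Given $\lambda$, the entries of $J$ are quadratic and bilinear forms in uniformly random unit vectors, up to constants. They lie within $O(N^{-1/2})$ of their explicit means (Lemma 2). We expand $J^{-1}$ about the inverse of the mean. The linear term has expectation zero, which leaves an error of order $1/N$. In the bias this error is multiplied by $\Sigma^{-1}$, and so becomes $o(1/N)$.

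**Comments on the Expression.** For $c<1$, substituting $h=\eta^2$ and $v=1/(1-c)$ in Theorem 2 gives $\Sigma^2+\eta^2I$ where $\widehat{\mathcal R}$ has $\Sigma^2+\eta^{-2}I$. The two versions differ by $o(1/N)$, so Theorem 1 holds for either.

**Necessity of the Corrections.** Neither factor of $\rho$ can be deleted, and the term $\delta_N/\sigma_r^4$ is sharp.

**Theorem 3 (Scope of the Printed Statement).** *Let $r=1$, $\beta=X_{tst}=U$ and $\eta=\eta_{tst}=1$. Let $\sigma=\sigma_1\to\infty$ with $\sigma^2=O(N)$. In each of the following cases, (P) fails for some noise that satisfies Assumption 2 and has the stated property.*

- *(a) $c<1$. The noise has $\mathbb E\tau^4=O(1)$.*
- *(b) $\sigma^2=o(N)$. The noise has $\mathbb Em_3=O(1)$.*
- *(c) $\sigma^4=o(N)$. The noise satisfies Assumption 3, and $\mathcal R-\widehat{\mathcal R}=\Theta(\delta_N/\sigma^4)$.*

*In the remaining regime, $c>1$ and $\sigma_r^2=\Theta(N)$, claim (P) holds for all $r,\beta,L$ under Assumptions 1 and 2 alone.*

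## 4 Insights for Noisy-Input Problems

**Overfitting Paradigms.** Let $W^*$ minimize the training loss averaged over $A$, and let $\mathcal R^*$ be its test error. For $c>1$ and $\|\Sigma\|_F^2=\Theta(N)$, Corollary 2 of KSS gives the limiting relative excess error only up to an unknown additive constant. They suspected that the constant came from their method. It is indeed zero.

**Corollary 1 (Relative Excess Error).** *Suppose that Assumptions 1–3 hold, $\sigma_r^4/N\to\infty$ and $\|\beta_U\|_F=\Theta(1)$. Then $(\mathcal R-\mathcal R^*)/\mathcal R^*\to y/(1-y)$. This is the limit of $c/(1-c)$ for $c<1$, and of $1/(c-1)$ for $c>1$.*

## 5 Conclusion and Future Work

One $2r\times2r$ matrix accounts for the test error on both sides of the interpolation threshold. The Marchenko–Pastur law is needed only at the end, to evaluate the two scalars $h$ and $v$. Lemma 1 is deterministic, so it may also be useful for growing rank or for noise that is not bi-invariant.

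## Appendix A: Proofs

For a random matrix $Y$, write $\|Y\|_{L^s}=(\mathbb E\|Y\|_F^s)^{1/s}$. We use four standard facts. The last one serves only to verify Assumption 3 for Gaussian noise.

- **(F1)** For independent centered $\xi_i$ and $s\ge2$, we have $\|\sum\xi_i\|_{L^s}\le C_s(\sum\|\xi_i\|_{L^s}^2)^{1/2}$ (Marcinkiewicz–Zygmund).
- **(F2)** Let $\Gamma$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. The reciprocal of a diagonal entry of $(\Gamma^T\Gamma)^{-1}$ is the squared distance from one column to the span of the others, so it has law $\chi^2_{a-b+1}$. Also $\mathbb E(\chi^2_\nu)^{-s}=\prod_{j=1}^s(\nu-2j)^{-1}$ for positive integers $s<\nu/2$.
- **(F3)** The law $\mu_y$ is supported away from $0$, with $\int x^{-1}d\mu_y=(1-y)^{-1}$ and $\int x^{-2}d\mu_y=(1-y)^{-3}$.
- **(F4)** Let $\Gamma$ be an $n\times(n+\ell)$ standard Gaussian matrix with $n\geq 2$ and $\ell\ge4$. Then $\mathbb P\big(\|\Gamma^\dagger\|_{op}\ge te\sqrt{n+\ell}/(\ell+1)\big)\le t^{-(\ell+1)}$ for $t\ge1$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4).

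### A.1 Proof of Theorem 2, Test Error for a Given Spectrum

Let $M=\Sigma V^T(X+A)^\dagger$, so that $W_{opt}=\beta_U^TM$. Averaging over $A_{tst}$ gives

$$
\mathcal R=\frac1{N_{tst}}\mathbb E\|\beta_U^T(I-MU)L\|_F^2+\frac{\eta_{tst}^2}{d}\,\mathbb E\|\beta_U^TM\|_F^2 .\tag{1}
$$

For a $d\times N$ matrix $Z$ of full rank, define

$$
(a,b,P_Z,Q_Z)=\begin{cases}\big(1,\ 0,\ I-ZZ^\dagger,\ (Z^TZ)^{-1}\big)&d>N,\\[2pt] \big(0,\ 1,\ (ZZ^T)^{-1},\ I-Z^\dagger Z\big)&d<N.\end{cases}
$$

Block multiplication shows that in both cases

$$
\Lambda(Z):=\begin{pmatrix}aI_d&Z\\-Z^T&bI_N\end{pmatrix}
\quad\text{has inverse}\quad
\begin{pmatrix}P_Z&-(Z^\dagger)^T\\Z^\dagger&Q_Z\end{pmatrix}.\tag{2}
$$

If $Z$ is rank deficient, then $\Lambda(Z)$ is singular. Write $P=P_A$ and $Q=Q_A$, and set

$$
T=\Sigma^{-1}+V^TA^\dagger U,\qquad
J=\begin{pmatrix}U^TPU&-T^T\\T&V^TQV\end{pmatrix},\qquad
\Psi=\begin{pmatrix}U^TP\\V^TA^\dagger\end{pmatrix}.
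$$

**Lemma 1.** *Suppose that $U^TPU$ and $V^TQV$ are positive definite. Then $X+A$ has full rank, $J$ is invertible, and*

$$
\|J^{-1}\|_{op}\le\max\big(\|(U^TPU)^{-1}\|_{op},\ \|(V^TQV)^{-1}\|_{op}\big).\tag{3}
$$

*If $[\,C\ \ D\,]$ is the first block row of $J^{-1}$, then*

$$
M=[\,C\ \ D\,]\,\Psi,\qquad I-MU=D\Sigma^{-1}.\tag{4}
$$

*Proof.* The off-diagonal blocks cancel in $x^TJx$. Hence $|x||Jx|\ge x^TJx\ge\gamma|x|^2$, where $\gamma$ is the least eigenvalue of the two diagonal blocks. This gives (3).

Let $F=\operatorname{diag}(U,V)$ and $S=\begin{pmatrix}0&\Sigma\\-\Sigma&0\end{pmatrix}$. Then $\Lambda(X+A)=\Lambda(A)+FSF^T$, and $J=S^{-1}+F^T\Lambda(A)^{-1}F$ by (2). Therefore

$$
JSF^T=F^T\Lambda(A)^{-1}\Lambda(X+A).
$$

If $\Lambda(X+A)z=0$, this identity gives $SF^Tz=0$. Then $\Lambda(A)z=0$, and so $z=0$. Thus $X+A$ has full rank and

$$
SF^T\Lambda(X+A)^{-1}=J^{-1}F^T\Lambda(A)^{-1}.
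$$

By (2), the upper left blocks of the two sides are $M$ and $[\,C\ \ D\,]\Psi$. Finally, $\Psi U$ is the first block column of $J$ minus $\binom{0}{\Sigma^{-1}}$, so $MU=I-D\Sigma^{-1}$. ∎

**Lemma 2.** *Let $U$ be uniformly distributed among $d\times r$ matrices with orthonormal columns, and let $s\ge2$ be an integer. The following hold for deterministic $K$ and $\Pi$, with constants depending only on $r$ and $s$.*

- *(a) If $K$ is symmetric, then $U^TKU$ has mean $\frac{\operatorname{Tr}K}dI$, and $\|U^TKU-\frac{\operatorname{Tr}K}dI\|_{L^s}\lesssim\|K\|_F/d$.*
- *(b) If $K$ has $d$ columns, then $\|KU\|_{L^s}\lesssim\|K\|_F/\sqrt d$.*
- *(c) If $\Pi$ is an orthogonal projection of rank $\ell\ge r+4s$, then $\|(U^T\Pi U)^{-1}\|_{L^s}\lesssim d/\ell$.*

*Proof.* (a) Subtracting $\frac{\operatorname{Tr}K}{d}I$ does not increase $\|K\|_F$, so assume $\operatorname{Tr}K=0$. By polarization it suffices to treat $u^TKu$, where $u=g/|g|$ and $g$ is standard Gaussian. We have $d\,u^TKu=\mathbb E[g^TKg\mid u]$. In an eigenbasis of $K$, $g^TKg=\sum_iK_{ii}(g_i^2-1)$. Now apply Jensen's inequality and (F1).

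(b) Apply (a) to $K^TK$, take traces, and use $\|K^TK\|_F\le\|K\|_F^2$.

(c) Write $U=\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian. Then

$$
\|(U^T\Pi U)^{-1}\|_F\le\|\Gamma\|_F^2\,\operatorname{Tr}\big((\Gamma^T\Pi\Gamma)^{-1}\big).
$$

In $L^{2s}$ the first factor is $O(d)$, and the second is $O(1/\ell)$ by (F2). Apply Cauchy–Schwarz. ∎

*Proof of Theorem 2.* All expectations in this proof are conditional on $\lambda$. The matrices $MU$ and $MM^T$ that determine (1) are unchanged under $(U,V,A)\mapsto(O_1U,O_2V,O_1AO_2^T)$. By bi-invariance, we may therefore fix $A$ and take $U$ and $V$ independent and uniform. Put $\kappa=(1+m_3)^{1/3}$, so that

$$
\rho=\tau^4\kappa^3,\qquad \frac1{2\tau}\le m_1\le\kappa,\qquad m_2\le\kappa^2.\tag{5}
$$

**The mean of $J$.** Let $p=\operatorname{Tr}P/d$ and $q=\operatorname{Tr}Q/N$. The pair $(p,q)$ is $(1-1/c,\ m_1)$ for $c>1$ and $(m_1,\ 1-c)$ for $c<1$. In both cases $pq=f/h$, so $B_h=(I+pq\Sigma^2)^{-1}$. Lemma 2(a) and $\mathbb EV=0$ give

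$$
J_0:=\mathbb EJ=\begin{pmatrix}pI&-\Sigma^{-1}\\\Sigma^{-1}&qI\end{pmatrix}.
$$

The first block row of $J_0^{-1}$ is $[\,C_0\ \ D_0\,]=[\,p^{-1}(I-B_h)\ \ \ \Sigma B_h\,]$.

**The expansion.** Let $\Delta=J-J_0$. By (5), the matrices $P$, $Q$ and $A^\dagger$ have Frobenius norm $O(\kappa\sqrt N)$. Apply Lemma 2(a) to the diagonal blocks of $\Delta$. Apply Lemma 2(b) to $\Psi$, and to $V^TA^\dagger U$ first in $V$ and then in $U$. This gives

$$
\|\Delta\|_{L^8}\lesssim\kappa/\sqrt N,\qquad\|\Psi\|_{L^4}\lesssim\kappa .
$$

Each of $P$ and $Q$ dominates $\tau^{-1}$ times a projection of rank at least $\min(|d-N|,n/2)\gtrsim N$. So Lemma 1 applies almost surely, and (3) with Lemma 2(c) gives $\|J^{-1}\|_{L^8}\lesssim\tau$. Since $p,q\gtrsim1/\tau$, the argument for (3) also gives $\|J_0^{-1}\|_F\lesssim\tau$.

Now let $H=J^{-1}-J_0^{-1}$. The resolvent identity reads

$$
H=-J^{-1}\Delta J_0^{-1}=-J_0^{-1}\Delta J_0^{-1}-H\Delta J_0^{-1}.
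$$

Apply Hölder's inequality to the first form. Then take expectations in the second, using $\mathbb E\Delta=0$. We obtain

$$
\|H\|_{L^4}\lesssim\frac{\tau^2\kappa}{\sqrt N},\qquad
\|\mathbb EH\|_F\lesssim\frac{\tau^3\kappa^2}{N}.\tag{6}
$$

**The bias.** By (4), $I-MU=B_h+H_{12}\Sigma^{-1}$, where $H_{12}$ is the upper right block of $H$. Expanding the square and using $\|B_h\|_{op}\le1$ gives

$$
\Big|\frac{\mathbb E\|\beta_U^T(I-MU)L\|_F^2}{N_{tst}}-\phi(h)\Big|
\lesssim\frac{\|\mathbb EH\|_F}{\sigma_r}+\frac{\|H\|_{L^2}^2}{\sigma_r^2}
\lesssim\frac{\rho}{N\sigma_r}.
$$

**The variance.** Let $M_0=[\,C_0\ \ D_0\,]\Psi$. Both $M$ and $M_0$ are $O(\tau\kappa)$ in $L^2$. By (4) and (6), $\|M-M_0\|_{L^2}\le\|H\|_{L^4}\|\Psi\|_{L^4}\lesssim\tau^2\kappa^2/\sqrt N$. Hence

$$
\|\mathbb EMM^T-\mathbb EM_0M_0^T\|_F\lesssim\rho/\sqrt N .
$$

We have $\operatorname{Tr}(P^2)/d=vp^2$ and $\|A^\dagger\|_F^2/N=fm_1$. So Lemma 2(a) and $\mathbb EV=0$ give $\mathbb E\Psi\Psi^T=\operatorname{diag}(vp^2I,\ fm_1I)$. Since $f\Sigma^2B_h=h(I-B_h)$,

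$$
\mathbb EM_0M_0^T=v(I-B_h)^2+fm_1\Sigma^2B_h^2=v(I-B_h)^2+\frac c{|1-c|}B_h(I-B_h).
$$

Substituting the bias and the variance into (1) proves the theorem. ∎

### A.2 Proof of Theorem 1, In-Subspace Test Error

**Averaging over the spectrum.** Let $j\in\{1,2\}$ and $0<\varepsilon<1$. Replacing $x^{-j}$ by the bounded continuous function $\max(x,\varepsilon)^{-j}$ changes its average over the points $f\lambda_i/\eta^2$ by $O(\varepsilon m_3)$. Since $\mathbb Em_3=O(1)$, Assumption 2.3 gives $(\eta^2/f)^jm_j\to\int x^{-j}d\mu_y$ in probability. By (F3),

$$
h-\eta^2\to0,\qquad v\to(1-y)^{-1}\qquad\text{in probability}.
$$

By (5), $h^4\lesssim\rho$ and $v^{3/2}\lesssim\rho$. So by Assumption 3 the first convergence holds in $L^2$ and the second in $L^1$. In particular $\delta_N\to0$. Also $0\preceq B_h\preceq I$, and $B_h\to0$ in probability because $\sigma_r\to\infty$. Taking expectations in Theorem 2 now gives

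$$
\mathcal R=\mathbb E\phi(h)+\frac{\eta_{tst}^2\|\beta_U\|_F^2}{d(1-y)}+o(1/N).\tag{7}
$$

Since $\Sigma^{-1}\to0$, the trace term of $\widehat{\mathcal R}$ equals the middle term of (7) up to $o(1/N)$, in both regimes. Therefore

$$
\mathcal R-\widehat{\mathcal R}=\mathbb E\phi(h)-\phi(\eta^2)+o(1/N).
$$

The diagonal entries $t/(f\sigma_i^2+t)$ of $B_t$ lie in $[0,1]$ and are $O(\sigma_r^{-2})$ at $t=\eta^2$. Uniformly in $t>0$, their first derivatives are $O(\sigma_r^{-2})$ and their second derivatives are $O(\sigma_r^{-4})$. Hence $|\phi'(\eta^2)|+\sup|\phi''|\lesssim\sigma_r^{-4}$. Taylor's theorem gives $|\mathbb E\phi(h)-\phi(\eta^2)|\lesssim\delta_N/\sigma_r^4$, as claimed.

**Gaussian noise.** Assumption 2.3 is the Marchenko–Pastur theorem. Every fixed moment of $\tau\le1+2\|A\|_F^2/n$ is bounded. By (F4), so is every fixed moment of $m_3\le\lambda_1^{-3}$. This gives Assumption 3.

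Let $\ell=|d-N|$. The number $m_1$ is the average diagonal entry of the inverse of the $n\times n$ Gram matrix of $A$. By (F2), $h/\eta^2$ is therefore the harmonic mean of $n$ variables, each with law $\chi^2_{\ell+1}/\ell$. Jensen's inequality and the inequality between harmonic and quadratic means give

$$
\mathbb E\frac h{\eta^2}\ge\frac1{\mathbb E(\eta^2/h)}=\frac{\ell-1}\ell,\qquad
\mathbb E\frac{h^2}{\eta^4}\le\frac{(\ell+1)(\ell+3)}{\ell^2}.
$$

Since $(\mathbb Eh)^2\le\mathbb Eh^2$, both moments are $1+O(1/N)$. Thus $\delta_N=O(1/N)$. ∎

### A.3 Proof of Theorem 3, Scope of the Printed Statement

Let $G$ have independent $\mathcal N(0,1/d)$ entries. By sign changes and permutations of rows and columns, any bi-invariant $A$ with $\mathbb E\|A\|_F^2=N$ has centered, uncorrelated entries of variance $1/d$. Each example below is of this kind and has the same limiting spectrum as $G$.

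**(a)** Multiply the least singular value of $G$ by $\varepsilon\in[0,1]$. Then rescale by a deterministic factor $1+O(1/N)$ to restore $\mathbb E\|A\|_F^2=N$, and call the result $A_\varepsilon$. It has full rank for $\varepsilon>0$, and $\mathbb E\tau^4=O(1)$ uniformly in $\varepsilon$.

The matrix $A_0$ has a uniformly distributed unit left null vector $w$. Almost surely $w^TU\ne0$ and $V$ lies outside the row space of $A_0$, so $X+A_0$ has full row rank. Since $w^T(X+A_0)=(w^TU)\sigma V^T$, we get $M=w^T/(w^TU)$ at $\varepsilon=0$. But $\mathbb E(w^TU)^{-2}=\infty$.

The pseudoinverse is continuous at matrices of full rank. So for fixed $N$, Fatou's lemma gives $\mathbb E\|M\|_F^2\to\infty$ as $\varepsilon\downarrow0$. By (1), we can choose $\varepsilon_N>0$ with $\mathcal R\ge1$, whereas $\widehat{\mathcal R}\to0$.

**(b)** Let $\omega=\min(\sigma^2,N/\sigma^2)^{1/4}\to\infty$. Take $A=\xi G$ with $\xi>0$ independent of $G$. Let $\xi^2=\sigma^2/\omega$ with probability $\sigma^{-2}$, and $\xi^2=(1-\omega^{-1})/(1-\sigma^{-2})$ otherwise. Then $\mathbb E\xi^2=1$ and $\xi\to1$ in probability. Also $\xi$ is bounded below, so $\mathbb Em_3=O(1)$.

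Dividing $X$ and $A$ by $\xi$ does not change $M$. On the rare event we thus have a Gaussian problem with squared signal $\omega$. Its test error is $\gtrsim\omega^{-2}$ by Theorem 1. Hence $\mathcal R\gtrsim\sigma^{-2}\omega^{-2}$, whereas (P) would give $\mathcal R\lesssim\sigma^{-4}+N^{-1}\lesssim\sigma^{-2}\omega^{-4}$.

**(c)** Let $\varepsilon=(\sigma^4/N)^{1/4}\to0$. Take $A=\xi G$, where $\xi^2=1\pm\varepsilon$ with equal probabilities, independently of $G$. By the Gaussian estimates in A.2, Assumption 3 holds and $\delta_N=\varepsilon^2+O(1/N)$. Apply the Gaussian case of Theorem 1 to each value of $\xi$. Since $\phi''(t)\sim2/(f^2\sigma^4)$ uniformly near $t=1$,

$$
\mathcal R-\widehat{\mathcal R}=\frac{\phi(1+\varepsilon)+\phi(1-\varepsilon)}2-\phi(1)+o(1/N)\sim\frac{\varepsilon^2}{f^2\sigma^4}=\frac1{f^2\varepsilon^2N}.
$$

This contradicts (P).

**The remaining regime.** Let $c>1$. Then $M$ is the least-norm solution of $M(X+A)=\Sigma V^T$. Because $PA=0$, another solution is $(U^TPU)^{-1}U^TP$. Moreover (4) gives $D=MAV$. Hence

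$$
\|M\|_F^2\le\operatorname{Tr}\big((U^TPU)^{-1}\big),\qquad
\|D\|_F^2\le\operatorname{Tr}\big((U^TPU)^{-1}\big)\,\|AV\|_F^2 .
$$

Take $U$ and $V$ independent and uniform, as in A.1. Lemma 2(b,c) and $\mathbb E\|A\|_F^2=\eta^2N$ show that both right sides have bounded expectation. By (1) and (4), $\mathcal R=O(\sigma_r^{-2}+N^{-1})$. When $\sigma_r^2=\Theta(N)$, both $\mathcal R$ and $\widehat{\mathcal R}$ are therefore $O(1/N)$. Their difference is then $O(\|\Sigma\|^2/N^2)$, which proves (P). ∎

### A.4 Proof of Corollary 1, Relative Excess Error

The averaged training loss is $\|\beta^TX-WX\|_F^2+(\eta^2/c)\|W\|_F^2$. Its minimizer is the ridge estimator

$$
W^*=\beta_U^T\Sigma^2\big(\Sigma^2+(\eta^2/c)I\big)^{-1}U^T.
$$

Its bias is $O(\sigma_r^{-4})=o(1/N)$, so $\mathcal R^*=\eta_{tst}^2\|\beta_U\|_F^2/d+o(1/N)$. Likewise $\mathbb E\phi(h)\lesssim\sigma_r^{-4}\,\mathbb Eh^2=o(1/N)$. By (7), $\mathcal R/\mathcal R^*\to1/(1-y)$. ∎
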